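# Sharp Bounds for Decoding Watermarks on Generative Tabular Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A watermark detector that answers queries leaks information about its secret. Ngo et al. studied this leakage for their pairwise tabular watermark, on tables with $m$ rows, $n$ column pairs and $b$ bins. They proved that the detector can be learned to error $\epsilon$ from $O(mnb\log(mnb)\log(1/\epsilon)/\epsilon)$ labeled tables, and asked for a better bound. We determine the optimal bound together with its leading constant. As $n,b\to\infty$, under mild conditions on $m$, it is $(1+o(1))\,nb/(2\epsilon)$. Below this threshold, the worst-case success probability of every learner tends to zero. An adversary who holds one accepted table and may choose its queries does better: it recovers the detector exactly, in polynomial time, with $nb+4n+\lceil\log_2m\rceil$ queries, and $n(b-1)$ are necessary. We also treat detectors whose labels depend on the key cell of each row, which the earlier theorem does not cover.

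## 1 Introduction

Synthetic tables are often shared in place of medical or financial records, and a watermark lets the producer of such a table recognize it later. This is most useful when other parties can submit tables for checking. Every verdict, however, says something about the producer's secret. A user who collects enough verdicts can copy the detector and then search for forgeries offline. The producer therefore needs to know how many verdicts are enough.

Ngo et al. [2024] call this problem *decoding*. Their watermark groups the $2n$ columns of a table into (key, value) pairs, colors $b$ bins red or green, and moves each value entry into a green bin. Their decoding theorem (Theorem H.2) states that

$$
O\!\left(\frac{mnb\log(mnb)\log(1/\epsilon)+\log(1/\delta)}{\epsilon}\right)\tag{1}
$$

labeled tables, drawn independently from any distribution, suffice to learn the detector to error $\epsilon$ with probability $1-\delta$. The proof represents the detector by a neural network. The authors leave open whether another method gives a better bound, and they prove no lower bound in this model.

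### 1.1 Our Contributions

**Random examples.** We settle the question in the model of (1).

1. **Upper bound:** $(1+o(1))\,nb/(2\epsilon)$ examples suffice (Theorem 4.1). The learner is not told the pairing or the detection threshold, and it needs only an upper bound on $b$.
2. **Lower bound:** the constant $1/2$ is optimal, even for learners that succeed with small constant probability (Theorem 4.2). This is our main technical result.
3. **All table sizes:** the optimal order is $\Theta((nb+\log(1/\delta))/\epsilon)$ for all $m$ and $n$, with no dependence on $m$. The same holds for the quadratic detectors in Theorem H.1 of Ngo et al. (Theorem 4.4).

**Chosen queries.** When the adversary may also choose tables, the cost falls to $nb+4n+\lceil\log_2m\rceil+\lceil\ln(1/\delta)/\epsilon\rceil$, so $nb$ and $1/\epsilon$ no longer multiply. We prove lower bounds for both main terms (Theorems 4.5 and 4.6). This attack runs in polynomial time, whereas a polynomial-time attack from random examples would learn DNF formulas (Proposition 4.8).

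## 2 Related Work

Red/green watermarks for language models [Kirchenbauer et al., 2023] were adapted to tables by He et al. [2024], Zheng et al. [2024] and Ngo et al. [2024]. Later work proposes other tabular schemes [Che et al., 2026; Cui and Bi, 2026]. Attacks through a detector go back to Cox and Linnartz [1997], and have been studied recently for text [Pang et al., 2024; Milis et al., 2026] and images [Lee and Chang, 2026]. We know of no earlier improvement of (1).

Once the detectors are counted, general learning theory gives the correct order, but it leaves a gap in the constant. The Occam bound [Blumer et al., 1987] gives about $(\ln2)\,nb/\epsilon$ examples, while the lower bound of Ehrenfeucht et al. [1989] gives about $nb/(32\epsilon)$. We improve both until they meet.

Our upper bound starts from the randomized prediction rule of Vovk [1990] and Cesa-Bianchi et al. [1997]; see also Filmus et al. [2023]. We combine it with online-to-batch conversion [Littlestone, 1989] and a rounding step that preserves the constant.

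Our lower bound is inspired by the all-or-nothing transition in group testing [Truong et al., 2020; Niles-Weed and Zadik, 2021]. From the latter paper we take the idea that nearly maximal entropy of the labels rules out learning from fewer examples. Its theorem assumes that the agreement of two secrets depends on a single overlap, which fails here. Our hard distribution makes the detector evaluate a random formula of the "tribes" form [Ben-Or and Linial, 1985]. Our chosen-query algorithm uses binary splitting in the style of Hwang [1972].

## 3 Notation and Algorithms

### 3.1 Notation

Let $[n]=\{1,\dots,n\}$. Shannon entropy $H$ and binary entropy $h$ are measured in bits. A table is a matrix $\mathbf X\in(0,1]^{m\times2n}$, and an entry $x$ lies in bin $\lceil bx\rceil$.

### 3.2 Detectors and learners

The columns are split into $n$ disjoint (key, value) pairs. In row $i$, pair $j$ displays a *symbol* $\sigma_{ij}$ from an alphabet $\Sigma$ of size $N$. We consider two variants.

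- **Fixed labels** ($N=b$). The symbol is the bin of the value entry. This is the detector to which (1) applies.
- **Row-keyed labels** ($N=b^2$). The symbol consists of the bins of the key entry and the value entry. Each key bin then has its own coloring, as in Figure 2 of Ngo et al.

A *secret* consists of the pairing, labels $w_1,\dots,w_n:\Sigma\to\{0,1\}$ with $1$ meaning green, and an integer threshold $t$. Its detector is

$$
Q(\mathbf X)=\prod_{j=1}^n\mathbf 1[T_j(\mathbf X)\ge t],\qquad T_j(\mathbf X)=\sum_{i=1}^m w_j(\sigma_{ij}).
$$

A table is *accepted* if $Q(\mathbf X)=1$.

**Assumption 3.1.** Throughout, $m/2<t\le m$.

The $z$-test of Ngo et al. corresponds to $t=\lfloor(m+z_{\rm th}\sqrt m)/2\rfloor+1$ with $z_{\rm th}\ge0$. Among their thresholds, the assumption excludes only those that reject every table. Our sharp lower bound also requires

$$
m-t+1\ge\log_2(2n).\tag{2}
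$$

For their test at level $\alpha/n$ with $\alpha\le1/2$, condition (2) holds whenever $m\ge8\ln(n/\alpha)$. Indeed, $z_{\rm th}^2\le2\ln(n/\alpha)\le m/4$, so $m-t+1\ge m/4\ge2\ln(2n)$.

An *example* is a pair $(\mathbf X,Q(\mathbf X))$ with $\mathbf X$ drawn independently from an unknown distribution $\mu$. A *chosen query* returns $Q(\mathbf X)$ for a table selected by the learner. A learner may be randomized, but it outputs a deterministic Boolean function $g$. It *$(\epsilon,\delta)$-learns* the detector if, for every secret and every $\mu$, with probability at least $1-\delta$,

$$
\operatorname{err}_\mu(g):=\Pr_{\mathbf X\sim\mu}[g(\mathbf X)\ne Q(\mathbf X)]\le\epsilon .
$$

### 3.3 Two algorithms for decoding

Let $\mathcal H$ be the finite class of all detectors, of the variant under consideration, with at most $b$ bins. Two tables have the same *type* if no member of $\mathcal H$ distinguishes them. There are finitely many types. Define

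$$
\phi(\rho)=\frac{\ln(1-\rho)}{\ln(\rho(1-\rho))}\quad(0<\rho<1),\qquad\phi(0)=0,\quad\phi(1)=1.
$$

> **Algorithm 1: Decoding from examples**
>
> **Input:** the class $\mathcal H$ and sample sizes $M_1,M_2$.
>
> 1. Draw $M_1$ examples. Let $V_i\subseteq\mathcal H$ contain the detectors consistent with the first $i-1$ of them.
> 2. For $i\in[M_1]$ and each type $x$, let $\rho_i(x)$ be the fraction of $V_i$ that accepts $x$. Set $f_i(x)=\phi(\rho_i(x))$.
> 3. Independently for each type $x$, set $g(x)=1$ with probability $M_1^{-1}\sum_i f_i(x)$, and $g(x)=0$ otherwise.
> 4. Draw $M_2$ further examples and correct $g$ on their types.
>
> **Output:** $g$.

The second algorithm is for fixed labels, and starts from an accepted table $\mathbf X$. For a set $S$ of columns and a bin $v$, the operation $\operatorname{Probe}(S,v)$ queries a copy of $\mathbf X$ in which every entry of the columns in $S$ is placed in bin $v$.

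> **Algorithm 2: Decoding from chosen queries**
>
> **Input:** the number of bins $b$ and an accepted table $\mathbf X$.
>
> 1. Set $K=\emptyset$, and set $\hat w_c(v)=1$ for all columns $c$ and bins $v$.
> 2. For $v=1,\dots,b$:
>    - For each $c\in K$, set $\hat w_c(v)=\operatorname{Probe}(\{c\},v)$.
>    - Let $k=|K|$. If $k<n$, split the other $2n-k$ columns as evenly as possible into $n-k$ groups.
>    - For each such group $S$, while $\operatorname{Probe}(S,v)=0$: find by bisection a column $c\in S$ in which $v$ is red, set $\hat w_c(v)=0$, and move $c$ from $S$ to $K$.
> 3. If $K\neq\emptyset$, find $t$ by binary search on the number of green entries in one column of $K$.
>
> **Output:** the function that accepts when every column in $K$ has at least $t$ entries that are green under $\hat w$.

## 4 Query Complexity of the Pairwise Tabular Watermark

Section 4.1 treats random examples, Section 4.2 chosen queries, and Section 4.3 running time. The proofs are in the appendices.

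### 4.1 Random examples

Put

$$
D=\begin{cases}nb+2n+\log_2(2m)&\text{for fixed labels},\\ nb^2+n\log_2(2n)+\log_2(2m)&\text{for row-keyed labels}.\end{cases}
$$

**Theorem 4.1 (Upper bound).** *For all $\epsilon,\delta\in(0,1)$, Algorithm 1 with suitable $M_1,M_2$ $(\epsilon,\delta)$-learns the detector from at most*

$$
\frac1\epsilon\left(\sqrt{D/2}+2\sqrt{\ln(2/\delta)}\right)^2+2
$$

*examples.*

The factor $m$ in (1) disappears because all rows share the same labels. The constant $1/2$ arises because the prediction rule gains at least two bits about the secret per expected mistake. The next theorem shows that no learner does better.

**Theorem 4.2 (Lower bound).** *There is an absolute constant $C$ with the following property. Suppose that $N\ge4$ and (2) holds. Let $0<\gamma<1/5$ and $0<\epsilon\le1/2-\gamma$. There are a distribution $\mu$ on tables and a distribution on labels under which every learner that uses*

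$$
M\le(1-5\gamma)\frac{nN}{2\epsilon}
$$

*examples satisfies*

$$
\Pr[\operatorname{err}_\mu(g)\le\epsilon]\le\frac C{\gamma^3}\left(\frac1n+\frac{\log_2N}{N}\right).
$$

*This holds even if the learner knows $\mu$, $b$, $t$ and the pairing.*

The usual lower bound samples from a shattered set. It loses a constant factor because the learner can memorize the points it has seen. We construct tables on which almost $nN$ successive verdicts behave like independent fair coins, so that the error on these tables stays near $1/2$. We then give these tables total mass slightly above $2\epsilon$.

**Corollary 4.3 (Sharp threshold).** *Let $n,b\to\infty$. Suppose that (2) holds, $\epsilon\le0.49$, $\delta\le0.99$ and $\log(m/\delta)=o(nN)$. The least number of examples needed to $(\epsilon,\delta)$-learn the fixed-label detector is*

$$
(1+o(1))\frac{nb}{2\epsilon}.
$$

*For the row-keyed detector it is $(1+o(1))\,nb^2/(2\epsilon)$, provided also that $\log n=o(b^2)$.*

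Here $\epsilon$ may be constant or may tend to zero at any rate. Theorem 4.1 uses only the size of $\mathcal H$. Thus, to first order, no family with the same number of detectors is harder to learn. Remark B.4 extends the lower bound to the independent fair labels that the embedding algorithm draws.

For small $n$ or $b$ we still obtain the exact order. Ngo et al. also prove (1) for a class of *quadratic detectors*, which contains the detector of He et al. [2024]. These act on $n$ columns and have the form $\mathbf 1[\beta_0+\sum_j(\beta_jT_j+\beta'_jT_j^2)>0]$, with arbitrary fixed labels and real coefficients.

**Theorem 4.4 (All table sizes).** *Let $m,n\ge1$, $b\ge3$, $\epsilon\le1/8$ and $\delta\le1/100$. For fixed-label detectors with $b$ bins, and for quadratic detectors with $b$ bins, the least number of examples needed is $\Theta((nb+\log(1/\delta))/\epsilon)$.*

### 4.2 Chosen queries

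In this subsection the learner knows $b$.

**Theorem 4.5 (Exact decoding).** *For every fixed-label secret and every accepted table, Algorithm 2 outputs $Q$ in polynomial time, using at most*

$$
nb+4n+\lceil\log_2m\rceil
$$

*queries. If no accepted table is given, these queries and $\lceil\ln(1/\delta)/\epsilon\rceil$ examples suffice to $(\epsilon,\delta)$-learn $Q$.*

**Theorem 4.6 (Lower bounds with chosen queries).** *Suppose that a learner $(\epsilon,\delta)$-learns the detector with a total of at most $q$ examples and chosen queries.*

*(a) If $0\le\epsilon\le1/2$, then $q\ge(1-h(\epsilon))\,n(N-1)+\log_2(1-\delta)$, even if an accepted table is given.*

*(b) For fixed labels with $b\ge3$ and $0<\epsilon,\delta\le1/8$,*

$$
q\ge\min\left\{\frac{\ln(1/(4\delta))}{8\epsilon},\ \frac{(b-1)^n}{4}\right\}.
$$

Taking $\epsilon=\delta=0$ in (a) shows that exact decoding from an accepted table costs between $nb-n$ and $nb+4n+\lceil\log_2m\rceil$ queries.

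For a numerical comparison, take $m=b=1000$, $n=25$, $\epsilon=0.01$ and $\delta=0.05$.

| Bound | Access | Detector calls |
|---|---|---|
| (1), with constant 1 and natural logarithms | examples | about $2\times10^{11}$ |
| Theorem 4.1 | examples | at most $1.35\times10^6$ |
| Theorem 4.5 | examples and chosen queries | at most $25{,}410$ |
| Theorem 4.6(a) | examples and chosen queries | at least $22{,}950$ |

With row-keyed labels the adversary must also find the pairing. View each $w_j$ as a $b\times b$ matrix. Call a secret *regular* if every row and every column of each $w_j$ has a green fraction in $[1/4,3/4]$.

**Theorem 4.7 (Row-keyed labels).** *Given an accepted table, a randomized algorithm recovers every regular row-keyed detector exactly. It runs in expected polynomial time and makes at most $nb^2+O(n^2\log(2n))+\lceil\log_2m\rceil$ queries in expectation. Independent fair labels are regular with probability at least $1-4nbe^{-b/8}$.*

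### 4.3 Running time

Algorithm 1 is not efficient, and an efficient substitute is unlikely to exist.

**Proposition 4.8.** *If fixed-label detectors can be learned from examples in time $\operatorname{poly}(m,n,b,1/\epsilon,1/\delta)$, with an efficiently computable output, then DNF formulas are PAC learnable in polynomial time.*

Daniely and Shalev-Shwartz [2016] rule out this conclusion under the following assumption: for some $f(k)\to\infty$, it is hard to refute random $k$-SAT formulas with $d$ variables and $d^{f(k)}$ clauses.

## 5 Discussion and Future Work

To first order, the cost of decoding is set by the number of secret labels. In the worst case, each label costs $1/(2\epsilon)$ random examples, while exact recovery costs one chosen query per label. Ngo et al. suggest capping the number of queries an order of magnitude below (1). At typical table sizes, Theorem 4.5 recovers the detector far below such a cap. Our lower bounds concern worst-case distributions, and they do not show that a smaller cap prevents forgery.

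Three questions remain. The first is the leading constant when $n$ is fixed and $b\to\infty$. The second is the leading constant for quadratic detectors. The third is the cost of decoding a detector that rehashes the entire key column of each submitted table, which neither (1) nor our results cover.

# Supplementary Material

## A Proof of the Upper Bound

**Proof of Theorem 4.1.** We first check that $\log_2|\mathcal H|\le D$. A fixed-label detector is determined by its number of bins, its set of value columns, its labels and its threshold. Hence

$$
|\mathcal H|\le\binom{2n}{n}\,m\sum_{b'\le b}2^{nb'}\le4^n\,m\,2^{nb+1}.
$$

For row-keyed labels there are $(2n)!/n!\le(2n)^n$ pairings, so $|\mathcal H|\le(2n)^n\,m\,2^{nb^2+1}$.

Regard $\mu$ as a distribution on types, and put $L=\ln(2/\delta)$ and $A=\sqrt{D/2}+\sqrt L$. Let $x_i$ be the type of the $i$-th example. Define

$$
a_i(x)=|f_i(x)-Q(x)|,\qquad e_i=\sum_x\mu(x)a_i(x).
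$$

*Loss on the sample.* Each $V_i$ contains $Q$. Let $u=|V_{i+1}|/|V_i|>0$, the fraction of $V_i$ that is correct on $x_i$. If $u<1$, then $\phi(1-\rho)=1-\phi(\rho)$ and $u(1-u)\le1/4$ give

$$
a_i(x_i)=\frac{\ln(1/u)}{\ln\bigl(1/(u(1-u))\bigr)}\le\frac12\log_2\frac1u .
$$

If $u=1$, then $a_i(x_i)=0$ and the same bound holds. Telescoping gives $\sum_{i\le M_1}a_i(x_i)\le D/2$.

*Loss under $\mu$.* For $\lambda>0$ and $a\in[0,1]$, convexity gives $e^{-\lambda a}\le1-(1-e^{-\lambda})a$. The function $a_i$ depends only on earlier examples, so successive conditioning yields

$$
\mathbb E\exp\Bigl(\sum_{i\le M_1}\bigl[(1-e^{-\lambda})e_i-\lambda a_i(x_i)\bigr]\Bigr)\le1 .
$$

Take $\lambda=\sqrt{2L/D}$. By Markov's inequality and $1-e^{-\lambda}\ge\lambda/(1+\lambda)$, with probability at least $1-\delta/2$,

$$
\sum_{i\le M_1}e_i\le\frac{1+\lambda}{\lambda}\Bigl(\frac{\lambda D}2+L\Bigr)=A^2.\tag{3}
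$$

*Rounding.* Condition on the first $M_1$ examples. Step 3 errs independently on each type $x$, with probability $\bar a(x)=M_1^{-1}\sum_ia_i(x)$. Put $\bar e=\sum_x\mu(x)\bar a(x)=M_1^{-1}\sum_ie_i$. Let $W$ be the set of types that remain wrong after Step 4. For every set $S$ of types,

$$
\Pr[S\subseteq W]=(1-\mu(S))^{M_2}\prod_{x\in S}\bar a(x)\le\prod_{x\in S}\bar a(x)e^{-M_2\mu(x)}.
$$

Expanding $e^{M_2\mu(W)}=\prod_{x\in W}\bigl(1+(e^{M_2\mu(x)}-1)\bigr)$, we obtain

$$
\begin{aligned}
\mathbb E\,e^{M_2\mu(W)}&=\sum_S\Pr[S\subseteq W]\prod_{x\in S}\bigl(e^{M_2\mu(x)}-1\bigr)\\
&\le\prod_x\Bigl(1+\bar a(x)\bigl(1-e^{-M_2\mu(x)}\bigr)\Bigr)\le e^{M_2\bar e}.
\end{aligned}
$$

By Markov's inequality, $\mu(W)\le\bar e+L/M_2$ with probability at least $1-\delta/2$. Together with (3), this shows that with probability at least $1-\delta$,

$$
\operatorname{err}_\mu(g)\le\frac{A^2}{M_1}+\frac L{M_2}.
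$$

Choose $M_1=\lceil A(A+\sqrt L)/\epsilon\rceil$ and $M_2=\lceil\sqrt L(A+\sqrt L)/\epsilon\rceil$. The right side is then at most $\epsilon$, and $M_1+M_2\le(A+\sqrt L)^2/\epsilon+2$. ∎

## B Proofs of Optimality for Random Examples

### B.1 The hard instance

Fix the pairing, a threshold satisfying (2), and an even integer $\ell$ with $2\le\ell\le N-2$. Put $r=n\ell$.

**The labels.** For each pair $j$, fix a set $B_j$ of $\ell$ symbols. Fix the labels outside $B_j$ so that both colors occur there, and select one outside symbol of each color as a *filler*. The set $R_j$ of red symbols inside $B_j$ is a uniformly random subset of size $\ell/2$, independently for each $j$.

**The tables.** Let

$$
p=1-2^{-1/n},\qquad s=\lfloor\log_2(1/p)\rfloor .
$$

Concavity of $u\mapsto1-2^{-u}$ gives $p\ge1/(2n)$, and also $p\le\min\{1/2,1/n\}$. Using (2), we get

$$
1\le s\le m-t+1,\qquad2^sp\le1,\qquad2^{-s}\le2/n.
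$$

The pairs are disjoint, so every array of symbols is displayed by some table. Fix one such table for each array. Define a distribution $\nu$ by generating the $m$ symbols of each pair $j$ as follows, independently for each $j$.

- With probability $1-2^sp$, use $m$ green fillers.
- With probability $2^sp$, use $t-1$ green fillers, $s$ independent uniform symbols from $B_j$, and $m-t+1-s$ red fillers.

Pair $j$ fails its test exactly when the second case occurs and all $s$ random symbols lie in $R_j$. This has probability $p$ for every value of $R_j$. Hence each of these detectors accepts $\mathbf X\sim\nu$ with probability exactly $(1-p)^n=1/2$.

### B.2 The verdicts have nearly maximal entropy

**Lemma B.1.** *For every integer $s\ge1$,*

$$
\kappa_s:=\max_{0\le y\le1}\bigl(y^s+h(y)-1\bigr)\le2^{9-s}.
$$

*Proof.* Since $\kappa_s\le1$, we may assume $s\ge10$. Then $s^22^{-s}\le0.1$. Let $F(y)=y^s+h(y)-1$, and note that $F(1)=0$. We consider three ranges.

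*Case $y\le1/2+1/s$.* Here $F(y)\le y^s\le e^22^{-s}$.

*Case $1/2+1/s\le y\le1-1/s$.* Pinsker's inequality gives $1-h(y)\ge2.88(y-1/2)^2$. So $F(y)\le0$ follows from $y^{s/2}\le\sqrt{2.88}\,(y-1/2)$. The left side is convex and the right side is affine, so it suffices to check the endpoints. After squaring, these follow from $e^22^{-s}\le2.88/s^2$ and $e^{-1}\le2.88\cdot0.4^2$.

*Case $y=1-v$ with $0<v\le1/s$.* We have $y^s\le1-sv+s^2v^2/2$ and $h(y)\le v\log_2(e/v)$. Thus $F(y)\le v\psi(v)$, where

$$
\psi(v)=\log_2(e/v)-s+s^2v/2 .
$$

The function $\psi$ is convex, and

$$
\psi(1/s)=\log_2(es)-s/2<0,\qquad\psi(2^{3-s})=\log_2(e/8)+4s^22^{-s}<0 .
$$

Hence $F(y)\le0$ for $2^{3-s}\le v\le1/s$. For smaller $v$ we have $s^2v/2\le1$, and so

$$
F(y)\le v\log_2(e\,2^{1-s}/v)\le2^{1-s}\log_2e .
$$

The last step holds because the middle expression is largest at $v=2^{1-s}$. ∎

**Lemma B.2.** *Let $\mathbf X_1,\dots,\mathbf X_r\sim\nu$ be independent of each other and of the labels, and let $Y_i=Q(\mathbf X_i)$. Then*

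$$
H(Y_1,\dots,Y_r\mid\mathbf X_1,\dots,\mathbf X_r)\ge(1-\eta)r,\qquad\eta:=\frac{2^{10}}n+\frac{2\log_2(\ell+1)}{\ell}.
$$

*Proof.* Let $Q'$ be an independent copy of the detector, with red sets $R'_j$, and put $y_j=2|R_j\cap R'_j|/\ell$. Given both secrets, pair $j$ fails under both with probability $2^sp\,(y_j/2)^s=py_j^s$. It therefore passes under both with probability

$$
1-(2-y_j^s)p\le(1-p)^{2-y_j^s}=2^{(y_j^s-2)/n},
$$

by Bernoulli's inequality. Both detectors accept with probability $1/2$, so joint rejection is as likely as joint acceptance. Consequently

$$
\Pr_{\mathbf X\sim\nu}[Q(\mathbf X)=Q'(\mathbf X)]\le2^{-1+\frac1n\sum_jy_j^s}.\tag{4}
$$

The overlaps $y_j$ are independent and identically distributed. Each takes at most $\ell+1$ values, with

$$
\Pr[y_j=y]=\binom{\ell/2}{y\ell/2}^2\Big/\binom{\ell}{\ell/2}\le(\ell+1)\,2^{\ell(h(y)-1)}.
$$

Hence $\mathbb E\,2^{\ell y_j^s}\le(\ell+1)^22^{\ell\kappa_s}\le2^{\eta\ell}$, by Lemma B.1 and $2^{-s}\le2/n$. Raising (4) to the power $r=n\ell$ and averaging over both secrets gives

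$$
\Pr[Q(\mathbf X_i)=Q'(\mathbf X_i)\text{ for all }i\le r]\le2^{-r}\bigl(\mathbb E\,2^{\ell y_1^s}\bigr)^n\le2^{-(1-\eta)r}.\tag{5}
$$

Let $P$ be the conditional probability, given the tables, of the observed sequence $(Y_1,\dots,Y_r)$. The left side of (5) equals $\mathbb EP$. The entropy in the statement equals $\mathbb E[-\log_2P]$, which is at least $-\log_2\mathbb EP$ by Jensen's inequality. ∎

### B.3 From entropy to prediction error

A predictor with a noticeable advantage would compress the remaining verdicts. Lemma B.2 limits how often this can happen.

**Lemma B.3.** *Let $0<\gamma<1/2$ and $k=\lfloor(1-\gamma)r\rfloor$. If $g$ is computed from $k$ examples drawn from $\nu$, then*

$$
\theta:=\Pr[\operatorname{err}_\nu(g)\le1/2-\gamma]\le\frac{\eta+1/r}{2\gamma^3}.
$$

*Proof.* By averaging, we may fix the learner's coins. Give it the first $k$ examples of Lemma B.2. Let $Z$ be the indicator of the event in the statement, and for $i>k$ let $\Delta_i=\mathbf 1[g(\mathbf X_i)\ne Y_i]$.

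For $i>k$, the table $\mathbf X_i$ is independent of $(Q,g)$, so $\Pr[\Delta_i=1\mid Z=1]\le1/2-\gamma$. Therefore

$$
H(\Delta_i\mid Z)\le\theta\,h(1/2-\gamma)+1-\theta\le1-2\gamma^2\theta .
$$

Given the tables, all $r$ verdicts are determined by $Y_1,\dots,Y_k$ and $\Delta_{k+1},\dots,\Delta_r$. Lemma B.2 and $r-k\ge\gamma r$ now give

$$
(1-\eta)r\le k+H(Z)+\sum_{i>k}H(\Delta_i\mid Z)\le r+1-2\gamma^3\theta r .\qquad∎
$$

**Proof of Theorem 4.2.** Let $\mathbf X_0$ consist of red fillers only, so that it is always rejected. Put $\pi=2\epsilon/(1-2\gamma)\le1$. Let $\mu$ draw from $\nu$ with probability $\pi$, and return $\mathbf X_0$ otherwise. Then $\operatorname{err}_\mu(g)\le\epsilon$ implies $\operatorname{err}_\nu(g)\le1/2-\gamma$.

Suppose that $M\le(1-4\gamma)r/(2\epsilon)$. The number $J$ of examples drawn from $\nu$ is binomial, with mean

$$
\pi M\le\frac{1-4\gamma}{1-2\gamma}\,r\le(1-2\gamma)r .
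$$

By Chebyshev's inequality, $\Pr[J>k]\le1/(\gamma^2r)$. When $J\le k$, the learner's sample can be simulated from $k$ examples drawn from $\nu$. Lemma B.3 thus gives

$$
\Pr[\operatorname{err}_\mu(g)\le\epsilon]\le\frac{\eta+1/r}{2\gamma^3}+\frac1{\gamma^2r}
\qquad\text{whenever }M\le(1-4\gamma)\frac{n\ell}{2\epsilon}.\tag{6}
$$

Now take $\ell=2\lfloor N/2\rfloor-2\ge N-3$. We may assume $\gamma N\ge3$, since otherwise the claimed bound exceeds $1$ for $C\ge3$. Then $(1-5\gamma)N\le(1-4\gamma)\ell$, so (6) applies. Its right side is $O(\gamma^{-3}(1/n+\log_2N/N))$. ∎

**Proof of Corollary 4.3.** The hypotheses give $D=(1+o(1))nN$ and $\ln(2/\delta)=o(nN)$, so Theorem 4.1 gives the upper bound. For any fixed $\gamma\le0.01$, the probability in Theorem 4.2 tends to zero, and so is eventually below $0.01\le1-\delta$. Letting $\gamma$ decrease to zero gives the lower bound. ∎

**Remark B.4 (Independent fair labels).** Suppose in addition that $\log n=o(N)$. The lower bound of Corollary 4.3 then also holds when all labels are independent fair coins, provided $\mu$ may depend on the secret.

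To see this, take the largest even $\ell$ with $N-\ell-2\ge2\sqrt{N\ln n}$, so that $\ell=(1-o(1))N$. By Hoeffding's inequality, with probability at least $1-2/n$ every pair has at least $\ell/2+1$ symbols of each color. On that event, form $B_j$ from $\ell/2$ uniformly chosen symbols of each color. Reveal $B_j$ and all labels outside it to the learner. By symmetry, given this information the sets $R_j$ are independent uniform half-subsets of the $B_j$. This is the instance of Section B.1, so (6) applies.

Some dependence of $\mu$ on the secret is needed when $\epsilon\gg2^{-n}$. Since $t>m/2$, a fixed table passes each test with probability at most $1/2$, and so is accepted with probability at most $2^{-n}$.

### B.4 All table sizes

**Lemma B.5.** *For every pairing and threshold, the detectors shatter a set of $n(N-1)$ tables.*

*Proof.* Fix a symbol $\sigma_0$ and make it green in every pair. For $j\in[n]$ and $\sigma\ne\sigma_0$, let $\mathbf X^{j,\sigma}$ display $\sigma$ in all rows of pair $j$, and $\sigma_0$ elsewhere. Then $Q(\mathbf X^{j,\sigma})=w_j(\sigma)$, and these labels can be chosen freely. ∎

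**Proof of Theorem 4.4.** For $\epsilon\le1/8$ and $\delta\le1/100$, a class of VC dimension $d\ge2$ has sample complexity $\Theta((d+\log(1/\delta))/\epsilon)$ [Ehrenfeucht et al., 1989; Hanneke, 2016]. It remains to show that $d=\Theta(nb)$ for both classes.

Lemma B.5 gives $d\ge n(b-1)\ge2$. This also applies to quadratic detectors, because $\mathbf 1[\sum_jT_j>mn-1]$ is the conjunction of the $n$ tests with $t=m$.

For the upper bound, fix the tested columns and their labels. There are at most $2^{nb+2n}$ choices. The remaining fixed-label detectors form a chain, which has VC dimension at most $1$. The remaining quadratic detectors are halfspaces in the $2n$ features $T_j,T_j^2$, which have VC dimension at most $2n+1$. If $d\ge2n+1$, Sauer's lemma gives

$$
2^d\le2^{nb+2n}\left(\frac{ed}{2n+1}\right)^{2n+1}.
$$

Since $\log_2(eu)\le u/2+2$ for $u>0$, it follows that $d\le2nb+12n+4$. ∎

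## C Proofs for Chosen Queries

**Proof of Theorem 4.5.** Index the labels by columns, and put $w_c\equiv1$ for each key column $c$. Then $Q$ accepts exactly when all $2n$ columns have at least $t$ green entries. Since $\mathbf X$ is accepted and $1\le t\le m$,

$$
\operatorname{Probe}(S,v)=\prod_{c\in S}w_c(v).
$$

If this product is zero, bisection finds $c\in S$ with $w_c(v)=0$ in at most $\lceil\log_2|S|\rceil$ probes. Step 2 therefore finds every red label and ends with $\hat w=w$. Only value columns enter $K$, so $|K|\le n$ throughout.

For each bin, the probes of the columns already in $K$ and the first probes of the groups number exactly $n$. Charge every other probe to the discovery of a column. A discovery costs one bisection and one further probe of its group.

Suppose a discovery increases $|K|$ from $i$ to $i+1$, and its group $S$ was formed when $|K|=k$. Then $k\le i<n$, so

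$$
|S|\le\left\lceil\frac{2n-k}{n-k}\right\rceil\le\left\lceil\frac{2n-i}{n-i}\right\rceil .
$$

Since $\lceil\log_2\lceil x\rceil\rceil\le\log_2x+1$ for $x\ge1$, all discoveries together cost at most

$$
\sum_{i=0}^{n-1}\left(\log_2\frac{2n-i}{n-i}+2\right)=\log_2\binom{2n}{n}+2n\le4n .
$$

If $K=\emptyset$, then $Q\equiv1$ and the output is correct. Otherwise take $c\in K$. It has a red bin, and it has a green bin because $\mathbf X$ is accepted. Replace column $c$ of $\mathbf X$ by $u$ green and $m-u$ red entries. The result is accepted exactly when $u\ge t$, so $\lceil\log_2m\rceil$ queries determine $t$.

For the last claim, draw $\lceil\ln(1/\delta)/\epsilon\rceil$ examples. Run Algorithm 2 if one of them is accepted, and output $0$ otherwise. The error exceeds $\epsilon$ only if accepted tables have mass above $\epsilon$ and none is drawn. This has probability at most $\delta$. ∎

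**Proof of Theorem 4.6.** (a) Let $\mu$ be uniform on the $d=n(N-1)$ tables of Lemma B.5, and choose their labels uniformly. The table displaying only $\sigma_0$ is always accepted, so giving it to the learner reveals nothing. Since $\mu$ is independent of the secret, an example can be simulated by one chosen query.

With all coins fixed, the learner is a binary decision tree of depth at most $q$, so it has at most $2^q$ outputs. Each output has error at most $\epsilon$ for at most $2^{h(\epsilon)d}$ of the $2^d$ labelings. Hence $1-\delta\le2^{q-(1-h(\epsilon))d}$.

(b) Assume $q\le(b-1)^n/4$. Choose distinct $u,u'\in[b-1]^n$ uniformly, and let $u_j$ be the only green bin of the $j$-th value column. Let $\mathbf X_u$ be a table whose $j$-th value column lies entirely in bin $u_j$ for every $j$, and define $\mathbf X_{u'}$ likewise. Let $\mathbf X_0$ lie entirely in bin $b$. Give these three tables masses $2\epsilon$, $2\epsilon$ and $1-4\epsilon$.

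Fix the learner's coins. Consider the run in which every example is $(\mathbf X_0,0)$ and every chosen query is rejected, and let $g$ be its output. Since $t>m/2$, each table is accepted for at most one value of $u$. So the set $U$ of values for which some chosen query of this run is accepted has size at most $q$.

With probability at least $1/2$, neither $u$ nor $u'$ lies in $U$. Given this, $u$ and $u'$ are exchangeable, so $g$ errs on $\mathbf X_u$ or $\mathbf X_{u'}$ with probability at least $1/2$. Independently, the first $q$ examples all equal $\mathbf X_0$ with probability $(1-4\epsilon)^q\ge e^{-8\epsilon q}$. When all three events occur, the learner outputs $g$ and has error at least $2\epsilon$. Hence $\delta\ge e^{-8\epsilon q}/4$. ∎

**Proof of Theorem 4.7.** The algorithm has three stages.

*Finding a row that is green in every pair.* Maintain an accepted table. In one sweep, consider each of the $\binom{2n}2$ sets of two columns in turn. Pick a uniformly random row, copy its entries in these two columns to all rows, and keep the change if the table is accepted. A constant column stays constant under this operation.

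When the two columns form a true pair, more than half of the current rows are green for that pair. So the change is kept with probability above $1/2$, whatever happened earlier. After $k$ sweeps, some column is nonconstant with probability at most $n2^{-k}$. We thus reach an accepted table with identical rows after $O(n^2\log(2n))$ queries in expectation. Call its row $x$. From now on, to query a row means to query $m$ copies of it. A row is accepted exactly when it is green in every pair.

*Finding the pairing.* Fix a column $c$. Replace $x_c$ by uniformly random bins until the row is rejected, and call the rejected row $x'$. By regularity, each attempt succeeds with probability at least $1/4$.

Next, cycle through the columns $c'\ne c$. Each time, query $x'$ with only its $c'$-th entry replaced by a uniformly random bin. If $c'$ is not the partner of $c$, the row is rejected. If it is the partner, the row is accepted with probability at least $1/4$. The first acceptance therefore identifies the partner. Over all $c$, this takes $O(n^2)$ queries in expectation.

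*Reading the labels.* For each pair, try all $b^2$ symbols while keeping the rest of $x$ fixed. This reveals the labels in $nb^2$ queries. The function $Q$ does not depend on which column of a pair is called the key. Finally, find $t$ by binary search with one green and one red symbol of a single pair.

For the last claim, Hoeffding's inequality shows that each of the $2nb$ matrix rows and columns violates regularity with probability at most $2e^{-b/8}$. A union bound completes the proof. ∎

## D Proof of Computational Hardness

**Proof of Proposition 4.8.** We use the variable-copying idea of Kearns et al. [1987]. By complementation, it suffices to learn a CNF formula with $n$ clauses on $d$ variables.

Choose $m$, polynomial in $n$ and $d$, and $t$ with $m-t+1\ge d$. For the $z$-test at a fixed level $\alpha$, the calculation after (2) shows that $m=\max\{4d,\lceil8\ln(n/\alpha)\rceil\}$ suffices. Use $b=2d+2$ bins: one for each literal, a green filler and a red filler. In the $j$-th value column, a literal is green exactly when it occurs in clause $j$.

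Map an assignment to the table in which every column contains $t-1$ green fillers, the $d$ literals that the assignment makes true, and red fillers in the remaining rows. This map is efficient and does not depend on the formula. Test $j$ passes exactly when clause $j$ is satisfied, so the detector's verdict equals the value of the formula. Running the assumed learner on the mapped examples, and composing its output with the map, learns the formula. ∎
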